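\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Shat}{\widehat{\mathcal{S}}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Mid}{\mathrm{Mid}}
\newcommand{\Bot}{\mathrm{Bot}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Approximate Ranking from Pairwise Comparisons:\\ A Short Analysis of Hamming-LUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting the best $k$ of $n$ items from noisy pairwise comparisons can be much cheaper if $h$ mistakes are tolerated. Heckel, Simchowitz, Ramchandran and Wainwright quantified this gain by bounding the number of comparisons made by their Hamming-LUCB algorithm. Their proof rests on a five-case analysis of the true ranks of the items selected in a round. We prove the same guarantee, for the same algorithm, without this case analysis. In each round we exhibit one short interval that contains the score of a selected item and, by counting, also the scores of ranks $k-h$ and $k+1+h$. The sample complexity bound follows from the length of this interval. The only outside results we use are Hoeffding's lemma and Ville's inequality.
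\end{abstract}

\section{Introduction}

Surveys, tournaments and peer grading all produce rankings from noisy comparisons of pairs of items. An active ranking algorithm chooses each comparison after seeing the earlier outcomes, and so can concentrate on the items whose position is still in doubt. Even then, identifying the top $k$ items exactly is expensive when the scores near rank $k$ are close together.

Heckel et al.~\cite{HSRW18} showed that much of this cost can be avoided by allowing $h$ of the $k$ selected items to be wrong. Their main result~\cite[Thm.~1]{HSRW18} states that the Hamming-LUCB algorithm finds such a selection with $\sum_i \Delta_i^{-2}$ comparisons, up to logarithmic factors. Here, for scores $\tau_1\ge\dots\ge\tau_n$, the gap of item $i$ can be written as
\begin{align}
\label{eq:gap}
\Delta_i := \max\{\tau_i,\tau_{k-h}\}-\min\{\tau_i,\tau_{k+1+h}\}.
\end{align}

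\paragraph{Contributions:}
We give a short proof of this theorem. The original proof places a threshold midway between $\tau_{k-h}$ and $\tau_{k+1+h}$, and defines what it means for an item to be ``bad'' separately in three ranges of true ranks. It shows in five cases that every round selects a bad item, and then that a well-sampled item is not bad. We replace all of these steps by one direct argument, Lemma~\ref{lem:window}, which never asks where the selected items truly rank. The validity of the confidence intervals is quoted from the literature in~\cite{HSRW18}. To be self-contained we prove it too, for both choices of constants given there.

\paragraph{Motivation for the argument:}
Equation~\eqref{eq:gap} says that $\Delta_i$ is the length of the shortest interval containing $\tau_i$, $\tau_{k-h}$ and $\tau_{k+1+h}$. To bound it, we only need some short interval containing these three numbers. To place $\tau_{k-h}$ and $\tau_{k+1+h}$ in an interval, we need not know which items have these scores, or how often those items were sampled. It is enough to count how many scores can lie above the interval and how many below.

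\paragraph{Related works:}
The midpoint argument goes back to the analysis of the LUCB algorithm by Kalyanakrishnan et al.~\cite{KTAS12}. LeJeune et al.~\cite{LBH19} adapt Hamming-LUCB to nearest-neighbor search, and their analysis keeps the midpoint and the three kinds of bad items. Roy Chaudhuri and Kalyanakrishnan~\cite{RK19} study a related algorithm for finding any $k$ of the best $m$ arms of a bandit.

Bounding the gap of the most uncertain contested arm by a multiple of its confidence radius is an established idea in exact identification; it is used by Gabillon et al.~\cite{GGL12} and Chen et al.~\cite{CLKLC14}. Closest to our proof is that of Jiang et al.~\cite[App.~B]{JLQ17} for a variant of LUCB with $h=0$. They charge each round to the less sampled of the two contested arms, and show in three cases that its radius is at least one eighth of its gap. We use their charging scheme. Locating an order statistic by counting is also standard. For instance, Oettershagen~\cite{Oet26} uses it to show that all ambiguous items in exact top-$k$ selection lie within four times the largest of all $n$ radii from the $k$-th score. What we add is the choice of interval in Lemma~\ref{lem:window}, which involves only the radius of a selected item and handles every $h$ and all true ranks at once.

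\section{Problem formulation and background}

This section recalls the setting of~\cite{HSRW18}. All logarithms are natural.

\subsection{Scores and approximate rankings}

Item $i\in[n]:=\{1,\dots,n\}$ beats item $j\neq i$ with an unknown probability $M_{ij}=1-M_{ji}\in(0,1)$, independently across comparisons. The score of $i$ is $\tau_i:=\frac{1}{n-1}\sum_{j\ne i}M_{ij}$. For the analysis we label the items so that $\tau_1\ge\dots\ge\tau_n$, breaking ties arbitrarily, and set $\Sset_1:=\{1,\dots,k\}$ and $\Sset_2:=\{k+1,\dots,n\}$. A partition $\Shat_1,\Shat_2$ of $[n]$ with $|\Shat_1|=k$ is \emph{$h$-Hamming-accurate} if $|\Shat_\ell\,\triangle\,\Sset_\ell|\le 2h$ for $\ell=1,2$. Both symmetric differences are the union of the two equally large sets $\Shat_1\setminus\Sset_1$ and $\Shat_2\setminus\Sset_2$, so it suffices that one of these has at most $h$ elements. We take $0\le h<\min\{k,n-k\}$, since for larger $h$ every such partition is accurate.

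\subsection{Relation to multi-armed bandits}

To \emph{sample} item $i$ is to compare it with a uniformly random other item and record whether $i$ wins. The outcome is Bernoulli with mean $\tau_i$. We may therefore suppose that each item has an infinite sequence of independent Bernoulli$(\tau_i)$ outcomes, drawn in advance and revealed one at a time. We write $\tauhat_i(u)$ for the average of the first $u$ of them.

\section{Hamming-LUCB: Algorithm and guarantee}

\subsection{The algorithm}

After $u$ samples, an item has confidence radius $\alpha(u):=\sqrt{\beta(u)/(2u)}$. With $\Lambda:=\log(n/\delta)$, the two choices of $\beta$ in~\cite[Sec.~3.1 and Lem.~1]{HSRW18} are
\begin{subequations}
\begin{align}
\label{eq:betaall}
\beta(u)&=2\Lambda+2\log\big(125\log(1.12u)\big), && \text{for }\delta\in(0,1),\\
\label{eq:betatuned}
\beta(u)&=\Lambda+\tfrac34\log\Lambda+\tfrac32\log\big(1+\log(u/2)\big), && \text{for }\delta\in(0,0.0005).
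\end{align}
\end{subequations}
Let $T_i$ be the current number of samples of item $i$, and abbreviate $\tauhat_i=\tauhat_i(T_i)$ and $\alpha_i=\alpha(T_i)$.

\begin{algo}[Hamming-LUCB~\cite{HSRW18}]
\label{alg:main}
Sample every item once. Then repeat the following steps, breaking ties arbitrarily.
\begin{enumerate}
\item Order the items so that $\tauhat_{(1)}\ge\dots\ge\tauhat_{(n)}$. Let $\Top$ consist of the first $k-h$ items, $\Mid$ of the next $2h$, and $\Bot$ of the last $n-k-h$. Set
\[
d_1=\argmin_{i\in\Top}\,(\tauhat_i-\alpha_i),\qquad
d_2=\argmax_{i\in\Bot}\,(\tauhat_i+\alpha_i).
\]
\item Stop and return $\Shat_1=\{(1),\dots,(k)\}$ and $\Shat_2=[n]\setminus\Shat_1$ if
\begin{align}
\label{eq:stop}
\tauhat_{d_1}-\alpha_{d_1}\ge\tauhat_{d_2}+\alpha_{d_2}.
\end{align}
\item Otherwise sample the two items
\[
b_1=\argmax_{i\in\{d_1,(k-h+1),\dots,(k)\}}\alpha_i,\qquad
b_2=\argmax_{i\in\{d_2,(k+1),\dots,(k+h)\}}\alpha_i.
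\]
\end{enumerate}
\end{algo}

A \emph{round} is one execution of step~3. The listing in~\cite{HSRW18} puts the test~\eqref{eq:stop} at the end of the loop. This makes no difference, because $\alpha(1)>1$ and so the test fails before the first round.

\subsection{Guarantee for the algorithm}

Let $m_i$ be the number of integers $u\ge1$ with $\alpha(u)>\Delta_i/4$.

\begin{theorem}[{\cite[Thm.~1]{HSRW18}}]
\label{thm:main}
Let $M$ be any pairwise comparison matrix with $\tau_{k-h}>\tau_{k+1+h}$, and run Algorithm~\ref{alg:main} with either~\eqref{eq:betaall} or~\eqref{eq:betatuned}. With probability at least $1-\delta$, it returns an $h$-Hamming-accurate ranking after at most
\begin{align}
\label{eq:bound}
n+2\sum_{i=1}^n m_i\;\le\; c\sum_{i=1}^n\frac{\log(n/\delta)+\log\log(e/\Delta_i)}{\Delta_i^2}
\end{align}
comparisons, where $c$ is a universal constant.
\end{theorem}

Writing out definition~\eqref{eq:gap} gives the form in which the bound appears in~\cite{HSRW18}:
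\[
\sum_{i=1}^n\frac{1}{\Delta_i^{2}}
=\sum_{i=1}^{k-h}\frac{1}{(\tau_i-\tau_{k+1+h})^{2}}
+\sum_{i=k+1+h}^{n}\frac{1}{(\tau_{k-h}-\tau_i)^{2}}
+\frac{2h}{(\tau_{k-h}-\tau_{k+1+h})^{2}}.
\]
The condition $\tau_{k-h}>\tau_{k+1+h}$ says only that this sum is finite. Without it, the proof still shows that an inaccurate ranking is returned with probability at most $\delta$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Probability enters only through the following standard statement.

\begin{lemma}
\label{lem:conf}
For either choice of $\beta$, the event
\[
\event:=\big\{|\tauhat_i(u)-\tau_i|<\alpha(u)\text{ for all }i\in[n]\text{ and all }u\ge1\big\}
\]
has probability at least $1-\delta$.
\end{lemma}

Assume from now on that $\event$ occurs. Accuracy follows as in~\cite{HSRW18}. When the algorithm stops, all $i\in\Top$ and $j\in\Bot$ satisfy
\[
\tau_i>\tauhat_{d_1}-\alpha_{d_1}\ge\tauhat_{d_2}+\alpha_{d_2}>\tau_j,
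\]
so we cannot have both $i\in\Sset_2$ and $j\in\Sset_1$. Hence $\Top\subseteq\Sset_1$ or $\Bot\subseteq\Sset_2$, and one of the sets $\Shat_\ell\setminus\Sset_\ell$ has at most $h$ elements.

The number of rounds is controlled by the next lemma.

\begin{lemma}
\label{lem:window}
Suppose that $\event$ occurs and the test~\eqref{eq:stop} fails. Let $b$ be whichever of $b_1,b_2$ has the larger radius, with a tie broken arbitrarily. Then $\Delta_b<4\alpha_b$.
\end{lemma}

Charge each round to the pair $(b,T_b)$, as it stands before sampling. The round increases $T_b$, so no pair is charged twice. By Lemma~\ref{lem:window}, a pair $(i,u)$ can be charged only if $\alpha(u)>\Delta_i/4$. There are thus at most $\sum_i m_i$ rounds, and at most $n+2\sum_i m_i$ comparisons. Solving $\alpha(u)>\Delta_i/4$ for $u$ (Section~\ref{sec:invert}) gives
\begin{align}
\label{eq:invert}
m_i\le 256\,\Delta_i^{-2}\big(4\Lambda+\log\log(e/\Delta_i)\big).
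\end{align}
Since $\Delta_i\le1$ and $\Lambda\ge\log2$, inequality~\eqref{eq:bound} follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:window}}

Let $W:=\{d_1,d_2\}\cup\Mid$. By step~3, item $b$ belongs to $W$ and has the largest radius in $W$. Consider the interval
\[
I:=[\,\tauhat_{d_2}-\alpha_b,\ \tauhat_{d_1}+\alpha_b\,].
\]
Since the test fails, $\tauhat_{d_1}-\tauhat_{d_2}<\alpha_{d_1}+\alpha_{d_2}\le2\alpha_b$, so $I$ has length less than $4\alpha_b$.

Every item of $W$ has its estimate in $[\tauhat_{d_2},\tauhat_{d_1}]$ and radius at most $\alpha_b$. Hence its whole confidence interval lies in $I$, and so does its score. No item of $\Top$ has a score below $I$, because $d_1\in W$ has the lowest lower confidence bound in $\Top$. Likewise, no item of $\Bot$ has a score above $I$.

Thus only the $k-h-1$ items of $\Top\setminus\{d_1\}$ can have scores above $I$, so $\tau_{k-h}$ is not above $I$. Only the $n-k-h-1$ items of $\Bot\setminus\{d_2\}$ can have scores below $I$, so $\tau_{k+1+h}$ is not below $I$. As $\tau_b\in I$, definition~\eqref{eq:gap} shows that $\Delta_b$ is at most the length of $I$. \qed

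\subsubsection{Proof of inequality~\eqref{eq:invert}}
\label{sec:invert}

Since $\Lambda\ge\log 2$, both choices of $\beta$ satisfy $\beta(u)\le16(\Lambda+\log\log(eu))$. With $a:=256/\Delta_i^2$, the condition $\alpha(u)>\Delta_i/4$ therefore implies
\[
\frac{2u}{a}<\Lambda+\log\log(eu)\le\Lambda+\log\log(ea)+\frac ua,
\]
where the second step uses $\log(eu)\le\log(ea)+u/a\le e^{u/a}\log(ea)$. Hence $u<a(\Lambda+\log\log(ea))$. It remains to note that $\log(ea)\le 8\log(e/\Delta_i)$ and $\log 8\le3\Lambda$. \qed

\subsubsection{Proof of Lemma~\ref{lem:conf}}
\label{sec:conf}

Fix an item $i$ and put $D_u:=u(\tauhat_i(u)-\tau_i)$ and $D_0:=0$. By a union bound, it suffices to show that
\begin{align}
\label{eq:oneitem}
\mathbb P\big[\,|D_u|\ge u\alpha(u)\text{ for some }u\ge1\,\big]\le\delta/n.
\end{align}
Hoeffding's lemma~\cite{Hoe63} states that $\mathbb E\, e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$ if $X$ takes values in $[0,1]$. Thus $Z_u(\theta):=\exp(4\theta D_u-2\theta^2u)$ is a supermartingale for every real $\theta$. Ville's inequality~\cite{Vil39} states that a nonnegative supermartingale started at $1$ ever reaches or exceeds $z>0$ with probability at most $1/z$. Taking $\theta=\pm x/m$, for $x,m>0$, gives
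\[
\mathbb P\Big[\max_{u\le m}|D_u|\ge x\Big]\le2e^{-2x^2/m}.
\]

For the choice~\eqref{eq:betaall} we use the usual geometric blocks, as in~\cite{JMNB14,KCG14}. Let $t=(4/3)^j$ for an integer $j\ge0$. For $t\le u<4t/3$ we have $u\alpha(u)\ge\sqrt{t\beta(t)/2}$, so a violation in this block has probability at most
\[
2e^{-3\beta(t)/4}=2\left(\frac{\delta/n}{125\log(1.12t)}\right)^{3/2}\le\frac{2}{27}\cdot\frac{\delta/n}{(j+1)^{3/2}},
\]
because $125\log(1.12t)\ge9(j+1)$. Since $\sum_{j\ge0}(j+1)^{-3/2}\le3$, this proves~\eqref{eq:oneitem}. The tighter constants~\eqref{eq:betatuned} are checked in Appendix~\ref{app:tuned}. \qed

\section{Discussion}

The analysis uses a single property of the sampling rule: each round samples an item of largest radius in $\{d_1,d_2\}\cup\Mid$. The second item may be chosen arbitrarily, or omitted, in which case the bound becomes $n+\sum_i m_i$. The proof also applies unchanged to bandit arms with rewards in $[0,1]$. We have not revisited the lower bounds of~\cite{HSRW18}, and our argument does not address their question of closing the gap between the upper and lower bounds.

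\appendix

\section{Proof of inequality~\eqref{eq:oneitem} for the constants~\eqref{eq:betatuned}}
\label{app:tuned}

The function~\eqref{eq:betatuned} appears in~\cite[Thm.~3]{KCG14} for sufficiently small $\delta$. To cover the whole range $\delta<0.0005$, in which $\Lambda>\log 4000>8$, we use the method of mixtures~\cite{Rob70}. For $0<\theta\le3/2$, let
\[
g(\theta):=1+2\log\frac{3}{2\theta},\qquad f(\theta):=\frac{2}{5\,\theta\,g(\theta)^{7/5}}.
\]
Then $\int_0^{3/2}f=1/2$, and $f$ is convex because $f''=\frac45\theta^{-3}g^{-17/5}\big((g-2.1)^2+2.31\big)>0$. With the notation of Section~\ref{sec:conf}, the mixture
\[
\bar Z_u:=\int_{-3/2}^{3/2}Z_u(\theta)f(|\theta|)\,d\theta
\]
is a nonnegative supermartingale started at $1$. By Ville's inequality, it suffices to show that $|D_u|\ge u\alpha(u)$ implies $\bar Z_u\ge n/\delta$.

By symmetry, suppose that $D_u\ge u\alpha(u)$. Write $\alpha=\alpha(u)$, $\beta=\beta(u)$ and $s=1+\log(u/2)$. Since $D_u\le u$, we have $\alpha\le1<\alpha(1)$, so $u\ge2$. Consequently $s\ge1$ and $\beta\ge9$, which gives $g(\alpha)=1+\log\frac{9u}{2\beta}\le s$. From $\Lambda\ge8$ we also get
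\[
\beta\le1.2\Lambda+1.5\log s\le1.2\Lambda\big(1+\tfrac15\log s\big)\le1.2\,\Lambda s^{1/5}.
\]
For $|v|\le1/2$, the point $\theta=\alpha(1+v)$ lies in $(0,3/2]$ and satisfies $Z_u(\theta)\ge e^{\beta(1-v^2)}$. Pairing $v$ with $-v$ and using the convexity of $f$, we obtain
\[
\bar Z_u\ge e^{\beta}\,\alpha f(\alpha)\int_{-1/2}^{1/2}e^{-\beta v^2}dv
\ge\frac n\delta\,\Lambda^{3/4}s^{3/2}\cdot\frac{2}{5s^{7/5}}\cdot\frac{1.7}{\sqrt\beta}
\ge\frac n\delta\cdot\frac{0.68\,\Lambda^{1/4}}{\sqrt{1.2}}
\ge\frac n\delta.
\]
The second step uses $\beta\ge9$ and $\int_{-3/2}^{3/2}e^{-w^2}dw\ge\sqrt\pi-\frac23e^{-9/4}>1.7$. The last step uses $0.68^2\sqrt8>1.2$. \qed

\end{document}
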